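# Model-Free Variable Selection Under Zero-Mode Noise: The Minimax Threshold and Its Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient learning selects a variable when the corresponding partial derivative of the target function is nonzero. We determine how large this derivative must be when the target is a conditional mode and the noise law may change arbitrarily with the input. For an $\alpha$-smooth target in dimension $p\ge2$ and noise densities with a bounded second derivative, the minimax threshold is $n^{-(\alpha-1)/(5\alpha+p-1)}$, up to logarithmic factors. Compared with estimation, selection therefore saves only one dimension, whereas in mean regression it saves half of them. The classical saving returns above a critical smoothness of the noise density. We find the threshold throughout this transition, under a dimension condition that holds whenever $p<4\alpha+2$. A polynomial-time selector based on the mode-induced loss attains it without moment assumptions. The same proofs give the threshold for conditional quantiles.**

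***Index Terms*—Gradient learning (GL), minimax testing, modal regression, mode-induced loss, quantile regression, variable selection.**

## I. Introduction

Model-free variable selection asks which coordinates enter an unknown function $f^*$, without assuming that $f^*$ is linear or additive. Gradient learning (GL) estimates $\nabla f^*$ and keeps the coordinates whose partial derivatives have large norms [1]–[3]. Robust versions replace the square loss in order to handle heavy-tailed or skewed noise [4], [5].

Chen et al. [5] take $f^*$ to be the conditional mode. They bound an excess risk, and they exclude false selections when the irrelevant coordinates receive large penalty weights. They leave guarantees for the conditional mode itself open. In particular, their analysis does not say when an informative variable can be found.

For the conditional mean, the answer is classical. The gradient of an $\alpha$-smooth function of $p$ variables is estimated at rate $n^{-(\alpha-1)/(2\alpha+p)}$ [7]. A nonzero partial derivative is already detectable at size $n^{-(\alpha-1)/(2\alpha+p/2)}$ [8], [10]. One might expect the same halving of the dimension for the mode. Under the usual smoothness assumption on the noise, this is false.

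Let $\gamma\ge1$ be the smoothness of the function whose zero defines the target. This function is the derivative of the noise density for the mode, and the centered distribution function for a quantile. Put $\kappa=2+3/\gamma$ for the mode and $\kappa=2$ for a quantile. The threshold is

$$\theta_n=n^{-(\alpha-1)/D},\qquad D=\max\Big\{\kappa\alpha+\frac p2,\ \frac{\kappa\alpha+p-1}{\gamma}\Big\}.\tag{1}$$

The contributions are as follows.

1) For all $\alpha>1$, $\gamma\ge1$ and $p\ge2$, no selector is uniformly consistent at signal level $\theta_n/(\log n)^\gamma$. The second term in (1) is the cost of not knowing how $f^*$ depends on the other variables. It appears even with uniform inputs and bounded noise.

2) If $\gamma=1$ or $D>p-1$, an explicit selector recovers all informative variables, and no others, at level $\theta_n$ times a power of $\log n$. It needs no smoothness of the input density and no continuity of the noise law in the input.

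3) For every $p\ge3$, the threshold has a phase transition at some $\gamma^*\in(1,2)$.

Table I compares the results. For $\gamma>1$ and $D\le p-1$, our bounds need not match; see Section V.

**TABLE I. Denominators $D$ in the rates $n^{-(\alpha-1)/D}$**

| Target | Noise | Limit for gradient estimation | Selection | Range |
|---|---|---|---|---|
| Mean [7], [10] | Gaussian | $2\alpha+p$ | $2\alpha+p/2$ | $p<4\alpha$ |
| Mode (this article) | bounded second derivative of the density | $5\alpha+p$ | $5\alpha+p-1$ | all $p\ge2$ |
| Quantile (this article) | bounded density | $2\alpha+p$ | $2\alpha+p-1$ | all $p\ge2$ |
| Both (this article) | $\gamma\ge\gamma^*$ | $\kappa\alpha+p$ | $\kappa\alpha+p/2$ | $p<2\kappa\alpha+2$ |

Section II gives the model and related work. Section III constructs the selector, and Section IV proves the upper and lower bounds. Section V draws consequences, and Section VI concludes.

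## II. Preliminaries and Related Works

We observe $n$ independent copies of $(X,Y)$, where

$$Y=f^*(X)+\epsilon,\qquad X\in[0,1]^p,$$

and $p\ge2$ is fixed. The input has an unknown density $\rho$. The informative set is $J^*=\{l:\partial_lf^*\not\equiv0\}$. Norms and inner products refer to Lebesgue measure.

The $\mathcal C^s$ norm of a function is the largest of the sup norms of its derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of its derivatives of that order.

### A. Modal and Quantile Regression

In the *mode case*, the conditional density $q(\cdot|x)$ of $\epsilon$ has its global maximum at zero. In the *quantile case*, the conditional $\tau$-quantile of $\epsilon$ is zero. Define the score $S$ and an exponent $\nu$ by

$$S(t|x)=q'(t|x),\ \ \nu=3\quad\text{(mode)};\qquad S(t|x)=\tau-\mathbb P(\epsilon\le t|X=x),\ \ \nu=0\quad\text{(quantile)}.$$

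Then $\kappa=2+\nu/\gamma$ in both cases. The function $V(t|x)=S(t-f^*(x)|x)$ vanishes at $t=f^*(x)$.

### B. Gradient Learning With the Mode-Induced Loss

For an even kernel $K$, the mode-induced loss of a residual $t$ is $\sigma^{-1}(K(0)-K(t/\sigma))$ [5], [6]. In [5] it is applied to the pairwise residuals $Y-Y'-\mathbf g(X')^T(X-X')$.

Differencing can erase the mode. Let $Y=\xi+v(X_1)Z$, where $\xi$ is exponential and $Z$ is Gaussian, independent of each other and of $X$. The conditional mode is positive and tends to zero with $v$, so it depends on $X_1$ for a suitable positive function $v$. However, $Y-Y'$ is conditionally symmetric and unimodal. For a unimodal $K$, the field $\mathbf g=0$ then minimizes the pairwise risk at every bandwidth. We therefore apply the loss to individual residuals.

Other gradient estimators include the nearest-neighbor method of [11] and the gradient-penalized networks of [12], which cover median regression. Their guarantees concern estimation error.

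### C. Significance Testing and Functional Estimation

Optimal testing and selection for the mean are studied in [8]–[10] and [13]. For quantiles, [14] gives an optimal test of a parametric null, and [15] gives asymptotic significance tests. We know of no earlier minimax threshold for the relevance of a variable to a nonparametric conditional mode or quantile.

Several tools below come from earlier work. The first lower bound uses Ingster's method [8]. The second uses priors with matching moments, as in [17]. An estimation rate raised to a smoothness exponent also appears for worst-case smooth functionals in Gaussian models [18], [19]. The truncation of products in our selector follows the idea of truncated higher-order influence functions [16]. The new ingredients are a noise construction that hides a variable, and a recursion that matches its cost by combining input resolutions with loss bandwidths.

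## III. Multilevel Score Selection

### A. Proposed Method

Fix a coordinate $l$. Write $x=(u,z)$ with $u=x_l$ and $z\in[0,1]^d$, where $d=p-1$.

If $l\notin J^*$, a pilot $g(z)$ estimates $f^*$ with some error $r$, and the score $V(g(z)|x)$ is of order $r$. Subtracting its linear part leaves an error of order $r^{\bar\gamma}$, where $\bar\gamma=\min\{\gamma,2\}$. The linear part is the product of the pilot error and the slope of $V$. In general it cannot be estimated to this accuracy. For testing, however, small bias and controlled covariance are enough.

*Scales:* Let

$$h_0=2^{-\lceil(\log_2n)/(\kappa\alpha+d)\rceil},\qquad h=2^{-\lceil(\log_2n)/D\rceil}=2^{-J}h_0 .$$

Since $D\le\kappa\alpha+d$, we have $J\ge0$, with $J=0$ when $\gamma=1$. Set

$$h_j=2^{-j}h_0,\quad\delta_j=h_j^\alpha,\quad\sigma_j=\delta_j^{1/\gamma},\quad v_j=(n\sigma_j^\nu)^{-1/2},\quad r=\delta_0,\quad\delta=\delta_J .$$

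When $\gamma>1$ and $D>d$, also set $\eta_i=2^{-\alpha i}$, $\tilde\sigma_i=\eta_i^{1/(\gamma-1)}$ and $k=\lceil c_1\log n\rceil$. Because $nh^d$ grows polynomially, we can fix $c_1>0$ so small that, for large $n$,

$$nh^d\eta_k^2\tilde\sigma_k^{\nu+2}\ge\log^2n.\tag{2}$$

*Spaces:* Let $\mathcal P_j$ consist of the functions of $z$ that are polynomials of degree less than $\alpha$ on each cube of the grid of side $h_j$. We regard them as functions of $x$. Let $\mathcal P_*\supset\mathcal P_J$ be the analogous space in all $p$ variables, on the grid of side $h$.

Each space has an orthonormal basis obtained by rescaling one fixed polynomial basis to every cube. Denote the orthogonal projections by $\Pi_j$ and $\Pi_*$. They act on a signed measure $\mu$ by $\Pi\mu=\sum_\varphi\varphi\int\varphi\,d\mu$, where $\varphi$ runs over the basis.

*Empirical scores:* Fix a smooth even kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Put

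$$\Psi_\sigma(y,t)=\sigma^{-2}K'\Big(\frac{t-y}\sigma\Big)\ \ \text{(mode)},\qquad\Psi_\sigma(y,t)=\tau-\int_{-\infty}^{(t-y)/\sigma}K\ \ \text{(quantile)}.$$

The first expression is minus the $t$-derivative of the mode-induced loss of $y-t$. For a block $I$ of observations and a function $g(z)$, define the signed measures

$$\hat A_j=\frac1{|I|}\sum_{m\in I}\Psi_{\sigma_j}(Y_m,g(Z_m))\,\mathrm{Dirac}_{X_m},\qquad\hat H_i=-\frac1{|I|}\sum_{m\in I}\partial_t\Psi_{\tilde\sigma_i}(Y_m,g(Z_m))\,\mathrm{Dirac}_{X_m}.$$

*Pilot:* On each cube of side $h_0$, fix a minimal $r$-net, in sup norm, of the polynomials of degree less than $\alpha$ that are bounded by $2$. Using the first third of the sample, search these nets cube by cube for $g\in\mathcal P_0$ with

$$\|\Pi_0\hat A_0\|_\infty\le r\log n.\tag{3}$$

This $g$ is used from now on. Using the second third, define $G_j:\mathcal P_j\to\mathcal P_j$ by $G_jv=\Pi_j(v\hat H_k)$.

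*Correction:* Split the last third into $2M$ equal groups, where $M=\lceil32\log n\rceil$. Split each group into equal blocks $I_0,\dots,I_J,I_*$, discarding remainders. Within one group, put $\hat W_j=0$ for $j<0$ and

$$\hat R_j[W]=\hat A_j-W\hat H_k-\sum_{i=k+1}^j\hat W_{j-i}(\hat H_i-\hat H_{i-1}).\tag{4}$$

Then compute

$$\hat W_j=\hat W_{j-k}+G_j^{-1}\Pi_j\hat R_j[\hat W_{j-k}],\qquad\hat F=\Pi_*\hat R_J[\hat W_J].\tag{5}$$

The empirical scores in the formula for $\hat W_j$ use $I_j$, and those in the formula for $\hat F$ use $I_*$. Since $\eta_i\delta_{j-i}=\delta_j$, the sum in (4) pairs a fine estimate of one factor with a coarse estimate of the other.

### B. Computing Algorithm

The groups supply conditionally independent copies $F^{(1)},\dots,F^{(2M)}$ of any statistic $F$. Define

$$\hat N(F)=\Big(\operatorname*{median}_{1\le m\le M}\langle F^{(2m-1)},F^{(2m)}\rangle\Big)_+^{1/2}.$$

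**Algorithm 1.** Fix a sufficiently large constant $B_0$. For each $l$, put $l$ in $\hat J$ as soon as one of the following steps selects it.

1) Select $l$ if no pilot satisfies (3).
2) Select $l$ if $\hat N(\Pi_*\hat A_J)>r(\log n)^{B_0}$, using the blocks $I_*$. If $\gamma=1$, stop here.
3) Select $l$ if some $G_j$ is singular. Otherwise compute (5). Select $l$ if $|\operatorname{median}_m\langle\hat W_j^{(m)},\varphi\rangle|>v_j(\log n)^{B_0}$ for some $j$ and some basis function $\varphi$ of $\mathcal P_j$.
4) Select $l$ if $\hat N(\hat F)>\delta(\log n)^{B_0}$.

Each net has polynomial size, and the remaining steps consist of linear algebra and medians. The number of operations is therefore polynomial in $n$.

## IV. Learning Theory Analysis

Fix $\alpha>1$, $\gamma\ge1$ and $0<c_0\le1\le L$.

*Assumption 1:* $c_0\le\rho\le L$ on $[0,1]^p$.

*Assumption 2:* $\|f^*\|_{\mathcal C^\alpha}\le1$.

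*Assumption 3:* For every $x$, $\|S(\cdot|x)\|_{\mathcal C^\gamma[-4,4]}\le L$, and $-tS(t|x)\ge c_0t^2$ for $|t|\le3$.

Assumption 3 allows any measurable dependence on $x$ and requires neither symmetry nor moments. For the mode, $\gamma=1$ means that the density has a bounded second derivative, which is the smoothness used in [6]. For a quantile, Assumption 3 holds with $\gamma=1$ and suitable constants whenever the density is bounded above and below on $[-4,4]$.

Throughout, $n$ is large. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log n)^Cb$. The constants depend only on the fixed parameters.

Since $D\ge(\kappa\alpha+d)/\bar\gamma$, the choice of scales gives

$$nh_0^dr^\kappa\asymp1,\qquad h^{-p/4}v_J\lesssim\delta,\qquad r^\gamma\le r^{\bar\gamma}\lesssim\delta.\tag{6}$$

### A. Selection Consistency

Define

$$f_0(z)=\int_0^1f^*(u,z)\,du,\qquad e=f^*-f_0,\qquad w=f_0-g,\qquad\Delta=f^*-g=e+w.$$

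Thus $l\notin J^*$ exactly when $e=0$. For a fixed $g$ with $|g|\le2$, let $A(x)=\rho(x)V(g(z)|x)$. If $\gamma>1$, let $H(x)=-\rho(x)V'(g(z)|x)$. Assumptions 1 and 3 imply

$$A=H^\circ\Delta\quad\text{for a function }H^\circ\asymp1.\tag{7}$$

The conditional mean of $\Psi_\sigma(Y,t)$ is the convolution of $V(\cdot|x)$ with $\sigma^{-1}K(\cdot/\sigma)$, evaluated at $t$. By Taylor's formula, the mean densities $A_j$ and $H_i$ of $\hat A_j$ and $\hat H_i$ satisfy

$$\|A_j-A\|_\infty\lesssim\delta_j,\qquad\|H_i-H\|_\infty\lesssim\eta_i.\tag{8}$$

The noise density is bounded on $[-4,4]$. Hence, for $|t|\le2$ and $\sigma\le1$,

$$|\Psi_\sigma|+\mathbb E[\Psi_\sigma^2|X]\lesssim\sigma^{-\nu},\qquad|\partial_t\Psi_\sigma|+\mathbb E[(\partial_t\Psi_\sigma)^2|X]\lesssim\sigma^{-\nu-2}.\tag{9}$$

The projections are bounded on $L^2$ and $L^\infty$. Taylor's formula also gives $\|f_0-\Pi_jf_0\|_\infty\lesssim\delta_j$ and $\|f^*-\Pi_*f^*\|_\infty\lesssim\delta$.

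*Lemma 1:* If $\tilde H\asymp1$ and $v\in\mathcal P_J$, then $\|e\|_2\lesssim\|\Pi_*(\tilde H(f^*-v))\|_2+\delta$. Moreover,

$$\|\partial_lf^*\|_2\lesssim h^{-1}(\|e\|_2+\delta),\qquad\|e\|_\infty\lesssim\|e\|_2^{2/(p+2)}.$$

*Proof:* Let $\psi=f^*-v$. Since $\|\psi-\Pi_*\psi\|_2\lesssim\delta$,

$$\|\Pi_*(\tilde H\psi)\|_2\|\psi\|_2\ge\langle\tilde H\psi,\Pi_*\psi\rangle\ge c\|\psi\|_2^2-C\delta\|\psi\|_2 .$$

Also $\|\psi\|_2\ge\|e\|_2$, because $f_0$ is the projection of $f^*$ onto the functions of $z$. This proves the first claim.

For the second, fix $z$ and an interval of length $h$ in $u$. On it, $e$ and $\partial_ue=\partial_lf^*$ differ from a Taylor polynomial $T$ and its derivative by $O(\delta)$ and $O(\delta/h)$. Apply $\|T'\|_2\lesssim h^{-1}\|T\|_2$ on each interval, square, sum and integrate over $z$.

Finally, $e$ is Lipschitz. So $|e|\ge\|e\|_\infty/2$ on a set of volume $\gtrsim\|e\|_\infty^p$, which gives the last claim. ■

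For a random element $F$ of $L^2$, define the seminorm $\mathrm{sd}(F)=\sup_{\|\varphi\|_2=1}(\operatorname{Var}\langle F,\varphi\rangle)^{1/2}$.

*Lemma 2:* With probability at least $1-n^{-4}$, the median of at least $M$ independent copies of a real variable is within two standard deviations of its mean. If $F\in\mathcal P_*$, then with the same probability

$$\big|\hat N(F)-\|\mathbb EF\|_2\big|\lesssim h^{-p/4}\,\mathrm{sd}(F).$$

*Proof:* By Chebyshev's and Hoeffding's inequalities, the first statement fails with probability at most $\exp(-M/8)$.

Let $F$ have mean $\mu$ and covariance $\Sigma$, and put $s=h^{-p/4}\mathrm{sd}(F)$. The variable $\langle F^{(1)},F^{(2)}\rangle$ has mean $\|\mu\|_2^2$. Since $\dim\mathcal P_*\lesssim h^{-p}$, its variance is

$$\operatorname{tr}\Sigma^2+2\langle\mu,\Sigma\mu\rangle\lesssim s^4+s^2\|\mu\|_2^2 .$$

The first statement gives $|\hat N(F)^2-\|\mu\|_2^2|\lesssim s^2+s\|\mu\|_2$. Take square roots if $\|\mu\|_2\le s$, and divide by $\|\mu\|_2$ otherwise. ■

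The next result controls the pilot whether or not $l$ is informative.

*Proposition 1:* The following statements hold with probability $1-O(n^{-2})$.

(i) If $e=0$, a pilot satisfying (3) exists.

(ii) Every pilot satisfying (3) obeys $|w|+|\Delta|\lessapprox r+\bar e$, where $\bar e\ge0$ and $\|\bar e\|_q\le2\|e\|_q$ for $q\in\{2,\infty\}$.

(iii) If $\gamma>1$ and $D>d$, then $\|G_j-\Gamma_j\|\lesssim\eta_k$ for all $j$, where $\Gamma_jv=\Pi_j(H_kv)$. This holds in the $L^2$ and $L^\infty$ operator norms on $\mathcal P_j$.

*Proof:* Consider one cube, one candidate polynomial and one basis function $\varphi$. By (9), the summands of $h_0^{-d/2}\int\varphi\,d\hat A_0$ have magnitude and variance $\lesssim h_0^{-d}\sigma_0^{-\nu}\asymp nr^2$. Bernstein's inequality and a union bound over polynomially many choices give

$$\|\Pi_0\hat A_0-\Pi_0A_0\|_\infty\lesssim r\sqrt{\log n}$$

for all candidates. If $e=0$, some candidate has $|\Delta|\lesssim r$. By (7) and (8) it satisfies (3), which proves (i).

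Every accepted candidate satisfies $\|\Pi_0A\|_\infty\lessapprox r$. For a cube $Q$ of side $h_0$, let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability measure on $[0,1]\times Q$. We have $\Delta-\Pi_0\Delta=e+O(r)$. Therefore (7) gives

$$\|\Delta\|_Q^2\lesssim\langle A,\Delta\rangle_Q=\langle\Pi_0A,\Delta\rangle_Q+\langle A,\Delta-\Pi_0\Delta\rangle_Q\lessapprox(r+\|e\|_Q)\|\Delta\|_Q .$$

Next, $w=\Pi_0\Delta+O(r)$, and $|\Pi_0\Delta|\lesssim\|\Delta\|_Q$ on $Q$. This proves (ii) with $\bar e=|e|+\sum_Q\|e\|_Q\mathbf 1_{[0,1]\times Q}$.

For (iii), condition on $g$. Both operators are block diagonal, with blocks of bounded size, and $\mathbb EG_j=\Gamma_j$. Each entry of $G_j$ averages variables with magnitude and variance $\lesssim h^{-d}\tilde\sigma_k^{-\nu-2}$. By Bernstein's inequality and (2), it deviates by more than $\eta_k$ with probability at most $2\exp(-c\log^2n)$. A union bound finishes the proof. ■

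From now on, condition on the first two thirds of the sample and assume the conclusions of Proposition 1. Write $w_j=\mathbb E\hat W_j$.

*Proposition 2:* Suppose that $\gamma>1$, $D>d$ and $\|e\|_\infty\le r^{1/(p+2)}$. Put $\zeta=\eta_k+r^{(\bar\gamma-1)/(p+2)}$. Then $H\asymp1$, $\|G_j^{-1}\|\lesssim1$, and

$$\|w_j-w\|_q\lessapprox\delta_j+\|e\|_q\qquad(0\le j\le J,\ q\in\{2,\infty\}),\tag{10}$$

$$\|\mathbb E\hat F-\Pi_*(H(\Delta-w_J))\|_2\lessapprox\delta+\zeta\|e\|_2 .\tag{11}$$

*Proof:* Proposition 1(ii) gives $\|\Delta\|_\infty\to0$, and Assumption 3 gives $S'(0|x)\le-c_0$. Hence $H\asymp1$, and $H_k\asymp1$ by (8). The blocks of $\Gamma_j$ are then uniformly positive definite, so $\|G_j^{-1}\|\lesssim1$ by Proposition 1(iii).

Since $V(f^*(x)|x)=0$, Taylor's formula and (6) give

$$|A-H\Delta|\lesssim|\Delta|^{\bar\gamma}\lessapprox\delta+\zeta\bar e.\tag{12}$$

In each use of (4), the empirical scores are independent of the functions that multiply them. By telescoping, the mean density of $\hat R_j[\hat W_t]$ is $U_j-H_k(w_t-w)$, where

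$$U_j=A_j-wH_{\max(j,k)}-\sum_{i=k+1}^j(w_{j-i}-w)(H_i-H_{i-1}).$$

Let $b_j=\|w_j-w\|_q$. Use (8), (12), Proposition 1(ii), $\Delta=e+w$ and $r\eta_j=\delta_j$ to obtain

$$\|U_j-He\|_q\lessapprox\delta_j+\zeta\|e\|_q+\sum_{i=k+1}^j\eta_ib_{j-i}.\tag{13}$$

Taking expectations in (5) yields

$$w_j-\Pi_jw=(\mathrm{Id}-G_j^{-1}\Gamma_j)(w_{j-k}-\Pi_jw)+G_j^{-1}\Pi_j\big(U_j+H_k(w-\Pi_jw)\big).$$

Because $g\in\mathcal P_j$, we have $\|w-\Pi_jw\|_\infty\lesssim\delta_j$. It follows that

$$b_j\lessapprox\delta_j+\|e\|_q+\eta_kb_{j-k}+\sum_{i=k+1}^j\eta_ib_{j-i}.$$

For $j<k$, the sum is empty and $\eta_kb_{j-k}=\eta_k\|w\|_q\lessapprox\delta_j+\|e\|_q$. For $j\ge k$, use $\eta_i\delta_{j-i}=\delta_j$ and induct on $\lfloor j/k\rfloor$. The number of induction steps is bounded because $J/k=O(1)$. The logarithmic factors therefore accumulate to a fixed power, which proves (10).

Substituting (10) into (13) gives $\|U_J-He\|_2\lessapprox\delta+\zeta\|e\|_2$. The function inside the norm in (11) equals

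$$\Pi_*\big(U_J-He+(H-H_k)(w_J-w)\big).$$

So (11) follows from (8) and (10). ■

To control the variance, put

$$m_j=v_j^{-1}\max_\varphi|\langle w_j,\varphi\rangle|,\qquad\varsigma_j=v_j^{-1}\mathrm{sd}(\hat W_j),$$

where $\varphi$ runs over the basis of $\mathcal P_j$. Both are zero for $j<0$.

*Proposition 3:* Under the conditions of Proposition 2,

$$\varsigma_j\lessapprox1+\max_{t\le j-k}(m_t+\varsigma_t),\qquad\mathrm{sd}(\hat F)\lessapprox v_J\Big(1+\max_{t\le J}(m_t+\varsigma_t)\Big).$$

*Proof:* Let $s_t=v_th_t^{-d/2}$. Expansion in the local basis gives $\sup_z\mathbb E\hat W_t(z)^2\lesssim s_t^2(m_t+\varsigma_t)^2$.

Each block contains $\gtrsim n/\log^2n$ observations. For $\varphi\in\mathcal P_*$ with $\|\varphi\|_2=1$, (9) gives $\operatorname{Var}\int\varphi\,d\hat A_j\lessapprox v_j^2$. Conditioning on $\hat W_t$ and using $\|H_i\|_\infty\lesssim1$ also gives

$$\operatorname{Var}\int\varphi\hat W_t\,d\hat H_i\lessapprox\frac{s_t^2(m_t+\varsigma_t)^2}{n\tilde\sigma_i^{\nu+2}}+\varsigma_t^2v_t^2.\tag{14}$$

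The key inequality is

$$s_{j-i}^2\,\tilde\sigma_i^{-\nu-2}\lesssim\sigma_j^{-\nu},\qquad0\le i\le j\le J.\tag{15}$$

The logarithm of its left side is affine in $i$, so it suffices to check the endpoints.

At $i=0$, the left side is $\sigma_j^{-\nu}/(nh_j^d)\le\sigma_j^{-\nu}$.

At $i=j$, (6) gives $s_0\asymp r$ and $\sigma_j\gtrsim r$. Hence $\tilde\sigma_j^{\gamma-1}=\sigma_j^\gamma/r\gtrsim\sigma_j^{\gamma-1}$. The left side is thus $\lesssim r^2\sigma_j^{-\nu-2}\lesssim\sigma_j^{-\nu}$.

Inequality (15) covers every nonzero product in (5), including those with $\hat H_{i-1}$ in place of $\hat H_i$, except $\hat W_J\hat H_k$. For that product, (2) gives $s_J^2\tilde\sigma_k^{-\nu-2}\le\sigma_J^{-\nu}$.

Insert these bounds into (14) and add the standard deviations of the $O(\log n)$ terms. Since $v_t\le v_j$ for $t\le j$ and $\|G_j^{-1}\|\lesssim1$, both claims follow. ■

**Theorem 1:** Let Assumptions 1–3 hold, and suppose that $\gamma=1$ or $D>p-1$. There are constants $B_0$, $B$ and $n_0$, depending only on the fixed parameters, with the following property. For $n\ge n_0$, Algorithm 1 satisfies

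$$\{l:\|\partial_lf^*\|_2\ge\theta_n(\log n)^B\}\subset\hat J\subset J^*$$

with probability at least $1-1/n$.

*Proof:* Fix $l$. The algorithm computes $O(n)$ medians. With probability $1-O(n^{-2})$, Proposition 1 holds and all these medians obey Lemma 2. We work on this event. Lemma 2, (6), (8) and (9) give

$$\big|\hat N(\Pi_*\hat A_J)-\|\Pi_*A\|_2\big|\lessapprox\delta.\tag{16}$$

*An irrelevant variable is not selected.* Suppose that $e=0$. A pilot exists and $|\Delta|\lessapprox r$. By (7) and (16), the statistic in Step 2 is $\lessapprox r$.

If $\gamma>1$, Proposition 2 shows that all $G_j$ are invertible and $\|w_j\|_\infty\lessapprox r$. Since $h_j^{d/2}r\lesssim v_j$, we get $m_j\lessapprox1$. Proposition 3 and induction on $\lfloor j/k\rfloor$ then give $\varsigma_j\lessapprox1$ and $\mathrm{sd}(\hat F)\lessapprox v_J$.

The medians in Step 3 are therefore $\lessapprox v_j$ in absolute value. By (10) and (11), $\|\mathbb E\hat F\|_2\lessapprox\delta$, so $\hat N(\hat F)\lessapprox\delta$. None of these bounds involves $B_0$. For $B_0$ large enough, no step selects $l$.

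*An unselected variable is weak.* Fix this $B_0$, let $e$ be arbitrary, and suppose that $l$ is not selected. Step 2, (7), (16) and Lemma 1 give $\|e\|_2\lessapprox r$. If $\gamma=1$, then $r=\delta$, so $\|e\|_2\lessapprox\delta$.

If $\gamma>1$, Lemma 1 gives $\|e\|_\infty\le r^{1/(p+2)}$, and Propositions 2 and 3 apply. Since Step 3 does not select $l$,

$$m_j\le(\log n)^{B_0}+2\varsigma_j\quad\text{for all }j.$$

Together with Proposition 3, the same induction gives $m_j+\varsigma_j\lessapprox1$ and $\mathrm{sd}(\hat F)\lessapprox v_J$. Since Step 4 does not select $l$, Lemma 2 yields $\|\mathbb E\hat F\|_2\lessapprox\delta$.

Apply (11) and Lemma 1 with $v=g+w_J$ to obtain $\|e\|_2\lessapprox\delta+\zeta\|e\|_2$. As $\zeta$ is polynomially small, again $\|e\|_2\lessapprox\delta$.

In both cases, Lemma 1 gives $\|\partial_lf^*\|_2\lessapprox\delta/h\asymp\theta_n$. Choose $B$ larger than the implied logarithmic exponent, and take a union bound over $l$. ■

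### B. Minimax Lower Bound

To leave room for perturbations, assume in this subsection that $c_0\le1/288$ in the mode case and $c_0\le\min\{\tau,1-\tau\}/12$ in the quantile case. Put $\lambda=2c_0$, and let $X$ be uniform.

For the mode, let $q_0(y)=\lambda(R^2-y^2)_+/2$, with $R$ chosen to give total mass one. For a quantile, let $q_0$ be uniform on $[-\tau/\lambda,(1-\tau)/\lambda]$. In both cases the support contains $[-6,6]$, and the score equals $-\lambda t$ on $[-5,5]$.

Fix a smooth even function $\Theta$ supported in $(-2,2)$, with $\Theta=1$ on $[-1,1]$ and $\int\Theta=0$. The scales $r$, $h$ and $h_0$ are chosen afresh below. For $r\in(0,1)$, an integer $N\ge1$ and a small constant $c$, set

$$\ell=\frac{cr}{2N},\qquad t_m=(N+m)\ell\quad(0\le m\le N),\qquad\Omega(t)=\sum_{m\text{ odd}}\Theta\Big(\frac{4(t-t_m)}\ell\Big).$$

Let $\sigma=r^{1/\gamma}$ for the mode and $\sigma=1$ for a quantile.

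*Lemma 3:* If $c$ is small enough, $|a|\le cr$ and $|\omega|\le c\ell^\gamma$, then

$$V(t|x)=\lambda\big(-t+a(x)\Theta(t/\sigma)+\omega(x)\Omega(t)\big),\qquad|t|\le5,\tag{17}$$

is the score of a conditional density $q_0+a(x)B_1+\omega(x)B_2$ of $Y$, whose noise satisfies Assumption 3. This density is bounded below by a positive constant on $[-2,2]$. The functions $B_1,B_2$ vanish outside $[-2,2]$ and have integral zero, and $\int B_1^2\lesssim r^{\kappa-2}$. The target satisfies

$$f^*(x)=\begin{cases}a(x),&\text{if }\omega(x)=0,\text{ or }a(x)=t_m\text{ with }m\text{ even},\\a(x)+\omega(x),&\text{if }a(x)=t_m\text{ with }m\text{ odd}.\end{cases}\tag{18}$$

*Proof:* For the mode, take $B_1$ and $B_2$ to be the compactly supported primitives of $\lambda\Theta(\cdot/\sigma)$ and $\lambda\Omega$. They have integral zero because the compactly supported primitive of $\Theta$ is odd. Also $\int B_1^2\lesssim\sigma^3=r^{\kappa-2}$. For a quantile, take $B_1=-\lambda\Theta'$ and $B_2=-\lambda\Omega'$. In both cases the density changes by $O(c\lambda)$, while $q_0\ge\lambda$ on $[-2,2]$.

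The bumps in $\Omega$ have disjoint supports, and $r\sigma^{-\gamma}\le1$. Hence the two perturbations in (17) have $\mathcal C^\gamma$ norm and Lipschitz constant $O(c\lambda)$. For small $c$, we get $V'\le-\lambda/2=-c_0$ on $[-5,5]$, with a unique zero, which lies in $[-1,1]$. This gives Assumption 3. In the mode case the density is concave on its support, so this zero is the global mode.

Finally, $\Omega(t_m)=0$ for even $m$, and $\Omega=1$ within distance $\ell/4$ of $t_m$ for odd $m$. Since $|\omega|\le\ell/4$ and $|a|+|\omega|\le\sigma$, substitution in (17) proves (18). ■

Formula (18) explains the second term in (1). The density depends on $\omega$ in the same way for every $m$. Whether the target depends on $\omega$ is decided by the parity of $m$, and the data cannot reveal this parity.

Let $\mathcal M(\theta)$ be the set of distributions that satisfy Assumptions 1–3 and have $\|\partial_lf^*\|_2\ge\theta$ for every $l\in J^*$.

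**Theorem 2:** For all $\alpha>1$, $\gamma\ge1$, $p\ge2$ and all large $n$,

$$\inf_{\hat J}\ \sup_{\mathbb P\in\mathcal M(\theta_n(\log n)^{-\gamma})}\mathbb P(\hat J\ne J^*)\ge\frac13 .$$

*Proof:* For each term in (1), we construct two priors with different informative sets whose mixtures are within total variation distance $1/3$. Le Cam's two-point argument [20], applied to the term attaining $D$, then proves the theorem.

*The term $\kappa\alpha+p/2$.* Let $h=1/\lceil n^{1/(\kappa\alpha+p/2)}\rceil$, $r=h^\alpha$ and $\omega=0$. Rescale a fixed nonzero smooth bump, with values in $[0,1]$, to a function $\chi_Q$ supported inside each cube $Q$ of side $h$ in $[0,1]^p$. Compare $a=0$ with

$$a=cr\sum_Q\xi_Q\chi_Q,$$

where the $\xi_Q$ are independent uniform signs. In the second case $f^*=a$ satisfies Assumption 2 for small $c$, and $\|\partial_lf^*\|_2\asymp h^{\alpha-1}$ for every $l$.

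Put $\beta=c^2r^2\|\chi_Q\|_2^2\int B_1^2/q_0\lesssim c^2r^\kappa h^p$. With an independent copy $\xi'$ of the signs, the chi-square divergence satisfies

$$1+\chi^2=\mathbb E\Big(1+\beta\sum_Q\xi_Q\xi'_Q\Big)^n\le\exp(n^2\beta^2h^{-p}/2)\le\exp(Cc^4).$$

For small $c$, the total variation distance is at most $1/3$.

*The term $(\kappa\alpha+d)/\gamma$.* Let $h_0=1/\lceil n^{1/(\kappa\alpha+d)}\rceil$, $r=h_0^\alpha$, $N=\lceil\log n\rceil$ and $h=\ell^{\gamma/\alpha}\le h_0$. Write $x=(u,z)$ with $u=x_1$.

Fix nonzero smooth bumps $\chi,\tilde\chi$ on $(0,1)^d$, with values in $[0,1]$ and $\chi=1$ on the support of $\tilde\chi$. Rescale them to each cube $Q$ of side $h_0$, and set

$$a(x)=\sum_Qa_Q\chi_Q(z),\qquad\omega(x)=c\ell^\gamma\sin(u/h)\sum_Q\tilde\chi_Q(z).$$

The $a_Q$ are independent and take the value $t_m$ with probability $2^{1-N}\binom Nm$. Here $m$ is even under the first prior and odd under the second.

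By (18), $f^*=a$ under the first prior and $f^*=a+\omega$ under the second. Both functions satisfy Assumption 2 for small $c$. The variable $u$ is irrelevant under the first prior. Under the second,

$$\|\partial_uf^*\|_2\asymp\ell^{\gamma(\alpha-1)/\alpha}\asymp n^{-\gamma(\alpha-1)/(\kappa\alpha+d)}(\log n)^{-\gamma(\alpha-1)/\alpha}.$$

Under both priors, every other partial derivative has norm $\gtrsim r/h_0$. Indeed, $a_Q\ge cr/2$, and $\omega$ vanishes near every point where $\nabla\chi_Q\ne0$. So all informative variables have the required strength.

It remains to compare the mixtures. The two laws of $a_Q$ have the same moments of order less than $N$, because the $N$th difference annihilates polynomials of degree less than $N$. For $j\ge N$, their $j$th moments differ by a number $\mu_j$ with $|\mu_j|\le(cr)^j$.

Condition on the inputs, and use the reference density $q_x=q_0+\omega(x)B_2$. The likelihood ratio of the observations with $Z_i\in Q$ is

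$$\prod_{i:Z_i\in Q}(1+a_Q\xi_i),\qquad\xi_i=\chi_Q(Z_i)B_1(Y_i)/q_{X_i}(Y_i).$$

Under the reference law, the $\xi_i$ are independent and centered, with variance at most $Cr^{\kappa-2}$. The two mixed likelihood ratios differ by $\sum_{j\ge N}\mu_jE_j$, where $E_j$ is the $j$th elementary symmetric polynomial in these $\xi_i$. Distinct monomials are orthogonal. After averaging over the inputs, the second moment of the difference is therefore at most

$$\sum_{j\ge N}(cr)^{2j}\binom nj(Cr^{\kappa-2}h_0^d)^j\le\sum_{j\ge N}\frac{(Cc^2)^j}{j!}\le\frac2{N!}.$$

Here we used $nr^\kappa h_0^d\le1$ and took $c$ small.

Given the inputs, both mixtures are products over the cubes. Their total variation distance is thus at most $h_0^{-d}(2/N!)^{1/2}$. This tends to zero, since $N!$ grows faster than every power of $n$. ■

## V. Consequences and Scope

### A. The Phase Transition

Theorems 1 and 2 identify $\theta_n$ as the minimax selection threshold, up to logarithmic factors, whenever $\gamma=1$ or $D>p-1$. The latter condition holds for $p<2\kappa\alpha+2$. In particular, it covers the range $\alpha>p/2$ associated with Sobolev reproducing kernels.

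For $p\ge3$, the second term in (1) is the larger at $\gamma=1$, and the first is the larger at $\gamma=2$. After multiplication by $\gamma$, the first term is increasing and the second is nonincreasing. They therefore cross at a single $\gamma^*\in(1,2)$. For quantiles,

$$\gamma^*=\frac{4\alpha+2p-2}{4\alpha+p}.$$

### B. Selection Versus Gradient Estimation

Take the first family in the proof of Theorem 2 with $h\asymp n^{-1/(\kappa\alpha+p)}$. Changing one sign changes the sample law by a bounded Kullback–Leibler divergence. Assouad's lemma [20] then shows that every gradient estimator has worst-case $L^2$ error $\gtrsim n^{-(\alpha-1)/(\kappa\alpha+p)}$.

This is polynomially larger than $\theta_n$. Thresholding a learned gradient at its worst-case error level therefore cannot certify the weakest selectable variables.

### C. Average Derivatives

The comparison of mixtures in the second construction remains valid if $\sin(u/h)$ is replaced by $u$. The values of $\int\partial_1f^*$ under the two priors then differ by order

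$$n^{-\alpha\gamma/(\kappa\alpha+p-1)}(\log n)^{-\gamma}.$$

Consider a conditional median whose noise density is only known to be bounded above and below near zero. Its average derivative cannot be estimated uniformly at rate $n^{-1/2}$ for any finite $\alpha$, even with uniform inputs.

### D. The Remaining Range

The proof of Theorem 1 remains valid if $D$ is replaced by any $D'$ with $D\le D'\le\kappa\alpha+p-1$ and $D'>p-1$. When $\gamma>1$ and $D\le p-1$, the optimal denominator therefore lies between $D$ and $p-1$. We do not determine it in that range, and we have not optimized the logarithmic factors.

## VI. Conclusion

This article determined the signal strength needed for model-free variable selection in modal and quantile regression with input-dependent noise. Under the usual smoothness of the noise, deciding whether one variable matters has the same rate as learning the target in all the others. Smoother noise permits a multilevel bias correction, which restores the classical testing rate above a critical smoothness. Adaptation to unknown $\alpha$ and $\gamma$, and matching upper bounds for sparse targets in growing dimension, remain open.
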